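# Optimal Error Floor of Invertible Bloom Lookup Tables for Sets of Short Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible Bloom lookup table (IBLT) stores each key in $k$ of its $m$ cells and lists the keys by peeling. To lower the error floor of listing, Yugawa and Wadayama proposed stopping set (SS) avoiding hash functions, which map keys bijectively to $k$-tuples of cells. We ask how much the choice of bijection matters if listing may continue after peeling stops. We consider tables without values that hold a uniformly random key set at a fixed load below the peeling threshold, with $k\ge3$ fixed and $m\to\infty$. For every affine bijection, the best failure probability is $\Theta(m^{4-2k})$. For the best bijection it is $\exp(-\Theta((\log m)^{2+1/(k-1)}))$. A typical reversible circuit of polylogarithmic size attains this, with only $o(m)$ work added to peeling. More generally, we determine the logarithm of the optimal failure probability, up to a constant factor, for all universe sizes between $m^{1+\Omega(1)}$ and $m^{O(1)}$.

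## I. Introduction

The IBLT of Goodrich and Mitzenmacher [1] represents a set by $k$ subtables of $\ell=2^s$ cells. Its listing operation repeatedly removes a key that is alone in some cell. Below a threshold load, failures of this peeling process are mostly due to small stopping sets. With fully random hash functions, these produce an error floor of order $\ell^{2-k}$.

Yugawa and Wadayama [2] analyzed this floor and proposed a remedy for keys of length $b=sk$. Their SS avoiding hash function applies a bijection to the key and cuts the result into $k$ addresses, which excludes stopping sets of size 2. Their experiments use the identity map. For peeling with random keys, all bijections perform equally.

A bijection has a further property: the addresses of a key determine the key. When peeling stops with a few nonempty cells, the missing keys therefore lie on a short, known list of candidates. Whether the key sums single them out depends on the bijection. This raises the question studied here: *which bijections are best, and how low is their error floor?*

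For random key sets without values, at a fixed load below the peeling threshold, we show that the identity map is as bad as a bijection can be, up to a constant factor. Its floor is $\Theta(\ell^{4-2k})$ even with an optimal listing algorithm. The best bijections have floor
$$2^{-\Theta(s^{2+1/(k-1)})},$$
which is $\exp(-\Theta((\log \ell)^{5/2}))$ for three hash functions. We also solve the problem for the other polynomial universe sizes that exceed the table size by a power of $\ell$. The key length of [2] turns out to be critical: the optimal floor is superpolynomially small exactly when $b\le(k+o(1))s$.

Earlier sketches obtain superpolynomially small failure probabilities by changing the data structure, at an update cost that grows with the required reliability. Examples are the stacked IBLT [3] and the IBLT with a stash [4]. Klausen, Pagh and Walzer [5] achieve failure probability $O(n^{-c})$ for $n$ keys with update time $O(c)$, and prove this trade-off optimal for a class of peeling-based sketches. These sketches also support deletion of absent keys, which we do not treat. Our upper bound uses the original table, with $k$ cells changed per update, and goes beyond peeling. This is necessary once the universe has size $\ell^{k/2+\Omega(1)}$, since every hash function then has stopping sets of bounded size [6].

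Several other works are close to ours. Worst-case listing guarantees for finite universes are studied in [7], [8]. Houen, Pagh and Walzer [9] use the addresses of a key as an implicit checksum. Xu et al. [10] show by a pigeonhole argument that sketches with updates of bounded support cannot have zero error for large universes. Our lower bound is a quantitative argument of that kind, similar to the bit-probe bound of [11]. The main contribution is the matching upper bound.

Section II fixes the model and defines an extended listing operation. Sections III and IV prove the lower and upper bounds. Section V compares bijections for the SS avoiding hash function.

## II. Preliminaries

### A. IBLT and its Operations

Keys are elements of $\{0,1\}^b$, and $U=2^b$. The table has $m=k\ell$ cells, split into $k$ subtables of size $\ell=2^s$. A hash function $h=(h_1,\dots,h_k)$ maps each key to a *point* of $[1,\ell]^k$, which names one cell in each subtable. For a stored set $S$, each cell holds the number (*Count*) and the exclusive OR (*KeySum*) of the keys of $S$ hashed to it. Sums of keys are always taken over $\mathbb F_2$.

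A *stopping set* is a nonempty set of keys such that no cell receives exactly one of them. Peeling leaves the largest stopping set in $S$, called its *core*. The core is empty if there is no stopping set.

A *relation* is a nonempty set of keys with even size and sum zero. The symmetric difference of two distinct sets with equal size and equal sum is a relation.

### B. Probabilistic Model

Fix $k\ge3$, $\varepsilon\in(0,1)$ and a load $\alpha>0$ below the peeling threshold
$$\alpha_k=\sup\{\alpha: 1-e^{-k\alpha x^{k-1}}<x\text{ for all }x\in(0,1]\}.$$
Throughout, $s$ is sufficiently large and
$$(1+\varepsilon)s\le b\le s/\varepsilon. \tag{1}$$
Implicit constants may depend on $k,\varepsilon,\alpha$, but not on $b$.

The set $S$ is uniformly distributed among the sets of $n=\lfloor\alpha m\rfloor$ keys. Let $P_{\rm opt}$ be the minimum probability of failing to output $S$, over all hash functions and all listing algorithms. An algorithm knows $h$ and may use unlimited time.

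Let $\rho=U/\ell^k$ be the average number of keys per point, and define
$$D=\begin{cases}s\,(s/\rho)^{1/(k-1)},&\rho\le s,\\[2pt] s/\log_2(2\rho/s),&\rho\ge s.\end{cases}$$
From (1) we have
$$\varepsilon\le D\le s^2\ell^{\,1-\varepsilon/(k-1)}. \tag{2}$$
We will prove that $P_{\rm opt}=2^{-\Theta(sD)}$.

### C. Extended Listing Operation

Let $C$ be a set of $c$ cells and let $a\in C$. Write $Q_a$ for the set of points that use the cell $a$ and have all their cells in $C$. Then $|Q_a|\le c^{k-1}$. The keys in $X_a=h^{-1}(Q_a)$ are the *candidates* for $a$. The dependence on $C$ is suppressed in this notation.

Put $\delta=\varepsilon/(16k)$ and $L=\ell^\delta$. The operation **Resolve** takes $C$ to be the set of cells with nonzero count. It looks for a cell $a\in C$, with count $d$, such that

- $\binom{|X_a|}{d}\le L$, and
- exactly one $d$-subset of $X_a$ has sum equal to the KeySum of $a$.

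If it finds one, it outputs that subset and deletes it from the table. Every key stored in $a$ is a candidate for $a$, so Resolve never outputs a wrong key.

The operation **ExtendedList** has an integer parameter $w$, chosen in Section IV. It first peels, and declares failure if more than $w$ keys remain. Otherwise it repeats Resolve until the table is empty, declaring failure if Resolve finds no cell.

We call $h$ *resolving* if Resolve finds a cell for every nonempty set of at most $w$ keys. For such $h$, ExtendedList succeeds whenever the core has at most $w$ keys.

## III. Lower Bound on Listing Failure Probability

A group of $kt$ cells can confine about $\rho t^k$ keys, but it stores only $O(ts)$ bits. The resulting bound does not depend on what the cells contain, so it also covers tables with checksum fields.

**Theorem 1 (Lower bound).** *Consider a table of $m$ cells with $B$ bits each, where $s\le B\le A_0s$ for a constant $A_0$. Suppose that each key is assigned at most $k$ cells, and that the content of a cell depends only on the set of stored keys assigned to it. Then two distinct sets of the same size $O(D)$ have the same table, and every listing algorithm fails with probability at least $2^{-O(sD)}$. The constants may depend on $A_0$.*

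(Proof) Let $1\le t\le\ell$. A random set of $kt$ cells contains all the cells of a given key with probability at least $(t/m)^k$. Hence some set $C$ of $kt$ cells contains all the cells of at least $\rho(t/k)^k$ keys. We will choose $t$, a set $X$ of $M$ such keys, and an integer $v=O(D)$ so that
$$\binom Mv\ge 2^{kBt+1}. \tag{3}$$
Put $y=\rho/s$ and $y_0=(k^k(kA_0+1))^2$.

If $y<y_0$, take
$$t=\left\lceil(4k^{k+1}B/\rho)^{1/(k-1)}\right\rceil,\qquad v=kBt+1,\qquad M=2v.$$
Then $v=O(D)$, so $t\le\ell$ by (2). Enough keys are available because $\rho(t/k)^k\ge4kBt\ge M$. Inequality (3) follows from $\binom{2v}v\ge2^v$.

If $y\ge y_0$, take
$$t=1,\qquad M=\lceil\rho/k^k\rceil,\qquad v=\lceil2(kB+1)/\log_2y\rceil.$$
Again $v=O(D)$. Since $v\le kB+1$, we have $M/v\ge\sqrt y$. Thus $\binom Mv\ge y^{v/2}$, which gives (3).

Fix the stored keys outside $X$. As the stored part of $X$ ranges over its $v$-subsets, only the cells of $C$ change, so at most $2^{kBt}$ tables occur. With no keys outside $X$, this proves the first claim. It also shows that any algorithm fails with probability at least $1/2$, conditioned on $|S\cap X|=v$.

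In both cases $v\le n\le U/2$, $M\le U/4$ and $Mn/U\le v$. Draw the keys of $S$ one at a time. Requiring the first $v$ to be prescribed keys of $X$ and the rest to avoid $X$ gives
$$\Pr[|S\cap X|=v]\ge U^{-v}(1-2M/U)^n\ge U^{-v}e^{-4v}=2^{-O(sD)}.\qquad\square$$

The theorem applies to the IBLT with $B=2b+1$.

## IV. Upper Bound on Listing Failure Probability

We first show that resolving hash functions exist with $w=\lfloor\gamma D\rfloor$ for a constant $\gamma>0$. We then bound the probability that the core has more than $w$ keys.

### A. Choice of Parameters

Our enumerations lead to the truncated exponential series
$$\Phi(\mu,J)=\sum_{0\le u\le J}\frac{\mu^u}{u!}.$$
When $w$ keys occupy $c$ cells, a typical cell holds $O(w/c)$ keys and has $O(\rho c^{k-1})$ other candidates on average. The next lemma controls the resulting number of subsets for all $c$ at once.

**Lemma 1 (Number of small subsets).** *For every constant $A\ge1$ there is a constant $\gamma>0$ such that, for all $0\le w\le\gamma D$ and $c\ge1$,*
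$$\Phi(A\rho c^{k-1},Aw/c)\le L. \tag{4}$$

(Proof) For $0<\lambda\le1$ we have $\Phi(\mu,J)\le\lambda^{-J}e^{\lambda\mu}$. Take $\lambda=\min\{1,\delta s/(3\mu)\}$. The natural logarithm of the left side of (4) is then at most
$$\frac{\delta s}3+\frac{Aw}c\,\ln^+\frac{3A\rho c^{k-1}}{\delta s},$$
where $\ln^+x=\max\{0,\ln x\}$.

If $\rho\le s$, the inequality $\ln^+x\le(k-1)x^{1/(k-1)}$ bounds the second term by $O(w(\rho/s)^{1/(k-1)})$. If $\rho\ge s$, the inequality $\ln c\le c$ bounds it by $O(w\log_2(2\rho/s))$. In both cases it is $O(ws/D)$, hence at most $\delta s/3$ for small $\gamma$. Finally, $2\delta s/3\le\ln L$. $\square$

From now on we fix
$$\eta=\frac1{8k},\qquad q=1+\left\lceil\frac{2k}{\delta\eta}\right\rceil,\qquad A=16k^2q\,2^q.$$
We take $\gamma$ from Lemma 1 and put
$$w=\lfloor\gamma D\rfloor,\qquad N_0=16k^2qw.$$
By (2), $kw\le\ell^{1-\varepsilon/k}$ and $N_0\le n$.

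### B. Ensembles of Hash Functions

A random hash function is *$N$-admissible* if it has the following two properties.

- **(H1)** For any $j\le N$, distinct keys $x_1,\dots,x_j$ and points $p_1,\dots,p_j$,
$$\Pr[h(x_i)=p_i\text{ for all }i]\le2\ell^{-kj}.$$
- **(H2)** The function $h$ is never constant on a relation of size at most $2w$.

Every injective function satisfies (H2). For $b>sk$, this property takes the place of SS avoidance.

**Lemma 2 (Admissible ensembles).** *An $N$-admissible random function exists for every $1\le N\le n$. If $b\le sk$, it can be obtained by padding the key with zeros and applying a random reversible circuit with $O(s^3N^2)$ gates.*

(Proof) Suppose first that $b\le sk$. A *gate* adds to one bit a Boolean function of two other bits, and is its own inverse. Brodsky and Hoory [12, Corollary 3] proved the following for $N\le2^\nu-2$. A composition of $O(\nu^2N(\nu N+\log(1/\xi)))$ independent uniform gates on $\nu$ bits maps any $N$ distinct strings to within total variation distance $\xi$ of a uniform tuple of distinct strings.

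Take $\nu=sk$ and $\xi=\ell^{-kN}/2$. The probability in (H1) is at most
$$\frac{\ell^{-kj}}{1-n^2/\ell^k}+\xi\le2\ell^{-kj}.$$
Property (H2) follows from injectivity.

For $b>sk$ we use the local lemma in the form of [13, Theorem 2.1]. Let bad events $E_R$ depend on independent variables, and write $\sim$ for sharing a variable. Suppose that numbers $y_R\in(0,1)$ satisfy $\Pr[E_R]\le y_R\prod_{R'\sim R}(1-y_{R'})$. Then all bad events are avoided with positive probability. Moreover, conditioning on this multiplies the probability of any event $E$ by at most $\prod_{R\sim E}(1-y_R)^{-1}$.

Choose the points $h(x)$ independently and uniformly. For each relation $R$ of size at most $2w$, let $E_R$ be the event that $h$ is constant on $R$, and put $y_R=2^{|R|}\Pr[E_R]$. At most $U^{u-1}/u!$ sets of $u\ge1$ keys have a prescribed sum. Hence, for each key $x$,
$$\sum_{R\ni x}y_R\le\sum_{u=1}^{2w}\frac{U^{u-1}}{u!}\,2^{u+1}\ell^{-ku}\le\frac2U\,\Phi(2\rho,2w)\le\frac{2L}U\le\frac1{2n}.$$
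The product of $1-y_R$ over the relations meeting $j$ given keys is therefore at least $(1-1/(2n))^j$. This is at least $1/2$ for $j\le n$. So the local lemma applies, and the conditioned function satisfies (H1) and (H2). $\square$

### C. Resolution of Small Stopping Sets

There are at most $m^c$ sets of $c$ cells, and each independent relation among their candidates costs a factor of about $\ell^{-k}$. A union bound thus needs somewhat more than $c/k$ independent relations. A key belongs to $k$ cells, so a direct selection yields only $c/k$. The next lemma supplies the excess.

**Lemma 3 (Selection).** *Consider a family of $f$ nonempty finite sets, with repetitions allowed. Suppose that each element lies in at most $k$ of them and that no $k$ of them are equal. Then at least $f/(k-\frac12)$ of the sets can be ordered so that each contains an element outside all earlier ones.*

(Proof) Proceed in rounds until no sets remain. In each round, choose an element that lies in the least positive number of remaining sets. Select one of these sets and discard all of them. The selected sets, in reverse order, have the required property.

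A round discards at most $k$ sets. If it discards exactly $k$, then every element covered at its start lies in exactly $k$ remaining sets. The discarded sets are not all equal, so some element lies in some but not all of them. After the round, that element lies in between $1$ and $k-1$ remaining sets. Hence there is a next round, and it discards at most $k-1$ sets. On average, a round therefore discards at most $k-\frac12$ sets. $\square$

**Theorem 2 (Resolution of all small sets).** *An $N_0$-admissible random function is resolving with probability $1-\ell^{-\Omega(1)}$.*

(Proof) The claim is trivial for $w=0$. Consider a set $C$ of $c$ cells with $1\le c\le kw$, and put $J=16k^2w/c$. For $a\in C$, let $Z_a$ be the number of subsets of $X_a$ of size at most $J$. Call $a$ *crowded* if $Z_a>L$. Call $a$ *ambiguous* if it is not crowded and $X_a$ contains a relation of size at most $\min\{J,2w\}$.

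We claim that, with probability $1-\ell^{-\Omega(1)}$, every such $C$ has

1. fewer than $\eta c$ crowded cells, and
2. fewer than $(1-2\eta)c$ ambiguous cells.

The claim implies the theorem. Indeed, let $C$ be the set of cells occupied by a nonempty set of at most $w$ keys. The counts add up to at most $kw$, so at most $\eta c$ cells have count above $J/2$. Some cell $a$ therefore has count $d\le\min\{J/2,w\}$ and is neither crowded nor ambiguous. Then $\binom{|X_a|}d\le L$, and the $d$-subsets of $X_a$ have distinct sums. Thus Resolve applies to $a$.

*Crowded cells.* If statement 1 fails for $C$, then $j=\lceil\eta c/k\rceil$ crowded cells lie in one subtable. Fix $C$ and distinct cells $a_1,\dots,a_j\in C$ in one subtable. Their candidate sets are disjoint.

The number $Z_a^q$ counts $q$-tuples of subsets of $X_a$, each of size at most $J$. The union $W$ of such a tuple has size at most $qJ$, and each $W$ arises from at most $2^{q|W|}$ tuples. We sum over disjoint unions $W_1,\dots,W_j$, which involve at most $jqJ\le N_0$ keys. By (H1) and (4),
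$$\mathbb E\prod_{i=1}^jZ_{a_i}^q\le2\left(\sum_{u\le qJ}\frac{U^u}{u!}\,2^{qu}\Big(\frac{c^{k-1}}{\ell^k}\Big)^u\right)^j=2\,\Phi(2^q\rho c^{k-1},qJ)^j\le2L^j.$$
By Markov's inequality, all $j$ cells are crowded with probability at most $2L^{-(q-1)j}\le2\ell^{-2c}$. There are at most $(2m)^c$ choices of $C$ and $\{a_1,\dots,a_j\}$. Summing over $c$, statement 1 fails with probability $O(1/\ell)$.

*Ambiguous cells.* Suppose that statement 2 fails for $C$. For each ambiguous cell, choose a relation as in the definition. Each key lies in at most $k$ of these relations. If $k$ of them were equal, all keys of that relation would use the same $k$ cells, contrary to (H2). So Lemma 3 applies. Since
$$\frac{1-2\eta}{k-1/2}\ge\frac1{k-1/4},$$
it gives $r=\lceil c/(k-\frac14)\rceil$ ambiguous cells $a_1,\dots,a_r$ with relations $R_1,\dots,R_r$ such that each set
$$F_i=R_i\setminus(R_1\cup\dots\cup R_{i-1})$$
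is nonempty.

We describe such configurations without reference to $h$. A *witness* for $C$ is a sequence $(a_i,R_i,\varphi_i)_{i=1}^r$ with the following properties.

- The cell $a_i$ is in $C$, the set $R_i$ is a relation of size at most $J$, and $F_i\ne\emptyset$.
- The map $\varphi_i$ assigns a point of $Q_{a_i}$ to each key of $F_i$.
- Let $Y_i$ be the set of keys in $F_1\cup\dots\cup F_{i-1}$ whose assigned points lie in $Q_{a_i}$. Then $R_i\setminus F_i\subseteq Y_i$, and $Y_i$ has at most $L$ subsets of size at most $J$.

A witness *occurs* if $h$ agrees with every $\varphi_i$. The configuration above gives a witness that occurs, because $Y_i\subseteq X_{a_i}$ and $a_i$ is not crowded. A witness involves at most $rJ\le N_0$ keys, so it occurs with probability at most $2\prod_i\ell^{-k|F_i|}$.

Fix the first $i-1$ terms of a witness. There are at most $c$ choices for $a_i$, and then at most $L$ choices for $R_i\setminus F_i$. These determine the sum of $F_i$. If $|F_i|=u$, there are at most $U^{u-1}/u!$ choices for $F_i$ and $c^{(k-1)u}$ choices for $\varphi_i$. The sum of $\ell^{-k|F_i|}$ over all choices of the $i$-th term is therefore at most
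$$cL\sum_{1\le u\le J}\frac{U^{u-1}}{u!}\Big(\frac{c^{k-1}}{\ell^k}\Big)^u\le L\Big(\frac c\ell\Big)^k\Phi(\rho c^{k-1},J)\le L^2\Big(\frac c\ell\Big)^k.$$

The number of sets $C$ of size $c$ is at most $(ek\ell/c)^c\le(ek\ell/c)^{(k-1/4)r}$. Hence some witness for a set of this size occurs with probability at most
$$2\left((ek)^kL^2(c/\ell)^{1/4}\right)^r\le2\left((ek)^k\ell^{-\varepsilon/(8k)}\right)^r.$$
Here we used $c\le\ell^{1-\varepsilon/k}$ and $L^2=\ell^{\varepsilon/(8k)}$. Each $r\ge1$ arises from at most $k$ values of $c$, so the sum over $c$ is $\ell^{-\Omega(1)}$. $\square$

### D. Listing Failure Probability and its Bound

It remains to bound the size of the core. The following lemma combines the union bound of [2] with a standard concentration argument, as in [14] and [4, Section 3.5].

**Lemma 4 (Size of the core).** *Let $n$ keys have independent uniform hash values. There are constants $A_1,\theta>0$ such that, for integers $1\le j\le\theta\ell$,*
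$$\Pr[\text{the core has at least }j\text{ keys}]=O\!\left((A_1j/\ell)^{(k-2)j/2}\right)+e^{-\Omega(\ell)}.$$

(Proof) As in [2], let $z(\ell,i)$ count the placements of $i$ keys in one subtable with no cell of count one. We have $z(\ell,1)=0$. For $2\le i\le\ell$, such a placement uses at most $g=\lfloor i/2\rfloor$ cells, so
$$z(\ell,i)/\ell^i\le\binom\ell g(g/\ell)^i\le(ei/(2\ell))^{i/2}.$$
The expected number of stopping sets of size $i$ is thus
$$\binom ni\left(\frac{z(\ell,i)}{\ell^i}\right)^k\le(A_1i/\ell)^{(k-2)i/2}$$
for a constant $A_1\ge1$. Put $\theta=1/(e^2A_1)$. For $i\le\theta\ell$, successive bounds decrease by a factor of at least $\sqrt e$. Summing over $j\le i\le\theta\ell$ gives the first term.

To handle larger cores, run $\tau$ parallel rounds of peeling, using only cells whose initial count is at most $\Delta$. The number $V$ of surviving keys is at least the size of the core.

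The neighborhood of a key, to any fixed depth, converges to a tree in which each cell has a Poisson number of further keys with mean $k\alpha$. On this tree, a key survives $\tau$ unrestricted rounds with probability at most $x_\tau^k$, where
$$x_0=1,\qquad x_{i+1}=1-e^{-k\alpha x_i^{k-1}}.$$
Since $\alpha<\alpha_k$, we have $x_\tau\to0$. We can therefore choose constants $\tau$ and then $\Delta$ such that $\mathbb EV\le\theta\ell/2$.

Changing one hash value changes $V$ by $O(1)$. Indeed, the effect travels for only $\tau$ rounds, through cells holding at most $\Delta+1$ keys. The bounded differences inequality gives $\Pr[V>\theta\ell]\le e^{-\Omega(\ell)}$. $\square$

Take $j=w+1\ge\gamma D$. By (2), for independent uniform hash values,
$$\Pr[\text{the core has more than }w\text{ keys}]\le2^{-\Omega(sD)}. \tag{5}$$

**Theorem 3 (Optimal error floor).** *For fixed $k\ge3$ and $0<\alpha<\alpha_k$, and for all key lengths satisfying (1),*
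$$P_{\rm opt}=2^{-\Theta(sD)}.$$
*The upper bound is attained by ExtendedList with a resolving hash function, in time polynomial in $m$.*

(Proof) The lower bound is Theorem 1. For the upper bound, take an $n$-admissible random function and condition it on being resolving. By Theorem 2, this event has probability at least $1/2$.

Fix any set of $n$ keys. By (H1), the conditional probability that its core has more than $w$ keys is at most four times the bound (5). ExtendedList succeeds in all other cases. Averaging over the stored set gives one resolving function with failure probability $2^{-\Omega(sD)}$.

This function can be stored as a table of size $m^{O(1)}$, and the candidates can be found by scanning it. $\square$

The proof also covers a worst-case key set and a random hash function drawn from an optimally chosen distribution. The lower bound carries over to that model by averaging. Table I displays the main regimes.

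**Table I. Order of $\log(1/P_{\rm opt})$**

| Key length $b$ | Order |
|---|---|
| $\beta s+O(1)$, with $1<\beta<k$ fixed | $s^{2+1/(k-1)}\,\ell^{(k-\beta)/(k-1)}$ |
| $sk$ | $s^{2+1/(k-1)}$ |
| $sk+\log_2s+O(1)$ | $s^2$ |
| $sk+g$, with $2\log_2s\le g=O(s)$ | $s^2/g$ |

Theorems 1 and 2 also determine the table size needed for a worst-case listing guarantee.

**Corollary 1 (Guaranteed listing).** *Fix $k\ge3$ and $\beta\in(0,1)$. Suppose that $b\to\infty$, $d/b\to\infty$ and $d\le U^{1-\beta}$. The least number of cells in an IBLT with $k$ hash functions that determines every set of at most $d$ keys is*
$$\Theta\!\left(U^{1/k}d^{\,1-1/k}/\log U\right).$$

(Proof) For a constant $\kappa_0>0$, choose a power of two $\ell=\kappa U^{1/k}d^{1-1/k}/b$ with $\kappa_0\le\kappa<2\kappa_0$. For large $b$ we have $b/(2k)\le s\le(1-\beta/2)b$. Hence (1) holds with an $\varepsilon$ independent of $\kappa_0$. Moreover,
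$$s(s/\rho)^{1/(k-1)}=(\kappa s/b)^{k/(k-1)}d.$$
This exceeds $s$ for large $b$, so $\rho\le s$ and the expression equals $D$.

If $\kappa_0$ is large, then $w\ge d$, and a resolving function lists every set of at most $d$ keys. If $\kappa_0$ is small, Theorem 1 gives two indistinguishable sets of size at most $d$ in every table with at most $k\ell$ cells. $\square$

## V. Choice of SS Avoiding Hash Function

We now return to the setting of [2], where $b=sk$ and $h$ is a bijection. We take $\varepsilon=1/k$. Here $\rho=1$ and $D=s^{k/(k-1)}$. In this case the hash function can have a short description, and the extra listing work is negligible.

**Theorem 4 (Random reversible circuits).** *Let $b=sk$, and let $h$ be a composition of $\lceil A_2s^6\rceil$ independent uniform gates, for a sufficiently large constant $A_2$. With probability $1-\ell^{-\Omega(1)}$ over the circuit, ExtendedList lists every set whose core has at most $w=\Theta(s^{k/(k-1)})$ keys. For each such circuit, its failure probability on a random set of $n$ keys is*
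$$2^{-\Theta(s^{2+1/(k-1)})}.$$
*Its running time exceeds that of peeling by $o(m)$.*

(Proof) Since $N_0=O(s^{3/2})$, Lemma 2 shows that $h$ is $N_0$-admissible. The first claim follows from Theorem 2.

For any fixed bijection, the hash values of $S$ are distributed as independent uniform points conditioned on being distinct. This condition has probability at least $1-n^2/\ell^k\ge1/2$. So (5) gives the upper bound on the failure probability, and Theorem 1 gives the lower bound.

Resolve is called at most $w$ times, and each call examines at most $kw$ cells. For each cell, it finds the candidates by running the circuit backwards on at most $(kw)^{k-1}$ points. It then tests at most $L$ subsets. The total work is $Ls^{O(1)}=o(m)$. $\square$

The circuit is chosen once and then fixed. The failure probability in Theorem 4 refers to a resolving circuit, and does not include the chance of drawing one that is not resolving.

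Affine maps, including the identity, behave quite differently.

**Theorem 5 (Affine bijections).** *Let $b=sk$. For every bijection, peeling fails with probability $O(\ell^{4-2k})$. If the bijection is affine over $\mathbb F_2$, every listing algorithm fails with probability $\Omega(\ell^{4-2k})$.*

(Proof) All keys of a stopping set of size 2 or 3 have the same hash value, so a bijection has no such stopping set. The first claim follows from Lemma 4 with $j=4$, after conditioning on distinct points as above.

For affine $h$, the pair (Count, KeySum) of a cell is equivalent to its count together with the sum of the strings $h(x)$. We may therefore assume that $h$ is the identity.

Split a key into three blocks of lengths $s$, $s$ and $(k-2)s$. A *cube* is a product of three two-element sets, one for each block. Its two *halves* are its parity classes, each with four keys. There are $\Theta(\ell^{2k})$ halves, and each determines its cube.

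The keys of a cube that use a given cell form the empty set, a face, or the whole cube. A face has sum zero and contains two keys from each half. The two halves therefore produce the same table.

For a half $H$, let $E_H$ be the event that $S$ meets its cube exactly in $H$. On this event, exchanging the halves gives another set of $n$ keys with the same table. Put $p=n/\ell^k=\Theta(\ell^{1-k})$. Then $\Pr[E_H]=(1+o(1))p^4$.

A half has sum zero, so distinct halves share at most two keys. The numbers of halves sharing zero, one and two keys with $H$ are $O(\ell^{2k})$, $O(\ell^k)$ and $O(\ell^{k-2})$, respectively. Thus
$$\sum_{H'\ne H}\Pr[E_H\cap E_{H'}]\le p^4\cdot O(\ell^{2k}p^4+\ell^kp^3+\ell^{k-2}p^2)=o(p^4).$$
By the Bonferroni inequality, some $E_H$ occurs with probability $\Omega(\ell^{2k}p^4)=\Omega(\ell^{4-2k})$. Any algorithm fails on at least half of the $n$-sets that share their table with another $n$-set. $\square$

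The same configuration explains our restriction to keys. Suppose that entries also carry independent uniform values of at least one bit, summed in a ValueSum field. For any bijection, $h(S)$ contains a half with probability $\Omega(\ell^{4-2k})$. Every cell receives an even number of these four entries. Adding one nonzero string to all four values therefore leaves the table unchanged. Hence the optimal floor for listing key-value pairs is $\Theta(\ell^{4-2k})$ for every bijection.

## VI. Conclusion

For key sets from a polynomial universe satisfying (1), at a fixed load below the peeling threshold, the optimal error floor of the IBLT is $2^{-\Theta(sD)}$. No other use of $k$ cells of $O(\log m)$ bits per key, in the sense of Theorem 1, improves the order of the exponent. For SS avoiding hash functions, replacing the identity by a typical small reversible circuit and continuing after peeling lowers the floor from $\Theta(m^{4-2k})$ to $\exp(-\Theta((\log m)^{2+1/(k-1)}))$. Since ExtendedList begins by peeling, this costs nothing in the waterfall region.

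The results are asymptotic, and our constants are too weak to give useful estimates for practical table sizes. Two problems remain open. One is to find an explicit resolving bijection. The other is to extend the algorithm to two-sided set differences, where cancellation can make an occupied cell look empty.
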